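# Bounded Simplex-Structured Matrix Factorization with Missing Data: Identifiability from Fewer Entries per Column than the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded simplex-structured matrix factorization (BSSMF) writes an $m\times n$ matrix as $X=WH$, where the $r$ columns of $W$ lie in a box and $H$ is column stochastic. It was designed with rating matrices in mind, but its identifiability theory requires every entry to be observed. In this paper, we prove that BSSMF is identifiable with missing data, even when low-rank completion is impossible. We consider random factors in which a constant fraction of the entries of $W$ reach the bounds and each column of $H$ has about $k$ nonzero entries, where $k$ may be nearly $\sqrt r$. Up to logarithmic factors, $k$ random entries per column and $kr$ per row force every exact fit to be the true factorization. The fit is subject to no sparsity constraint or regularizer, and $r$ may far exceed $m$. The count per column is optimal up to logarithms. If a few rows are fully observed, so is the total count, $kn+mr$. Finally, we show that the soft clustering given by $H$ survives noise and a polynomial overestimation of $r$.

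## I. Introduction

Matrix factorizations are a standard way to predict the missing entries of a data matrix. Their theory rests mostly on low rank: an incoherent $m\times n$ matrix of rank $r$ is determined by about $r(m+n)$ random entries, up to logarithms [2]. Low rank alone cannot do better, because each column needs at least $r$ observations. In a recommender system with $r$ types of users, every user must then rate at least $r$ items, even if that user combines only a few types.

Constrained models, such as nonnegative matrix factorization (NMF) and simplex-structured matrix factorization (SSMF), use more than the rank. Vu Thanh, Gillis and Lecron [1] introduced BSSMF, in which the data are convex combinations of vectors that obey the same bounds as the data. After translating and scaling the rows, these bounds can be taken to be $0$ and $1$ [1, Lemma 2]. Let $\Delta^r$ denote the probability simplex.

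**Definition 1 (BSSMF with missing data).** A pair $(W,H)$ is *feasible of size $r$* if $W\in[0,1]^{m\times r}$ and the $n$ columns of $H$ belong to $\Delta^r$. It is *identifiable from* $\Omega\subseteq[m]\times[n]$ if every feasible pair $(W',H')$ of size $r$ with $W'H'=WH$ on $\Omega$ equals $(W,H)$ up to a permutation of the $r$ components.

We do not require $r\le m$. The authors of [1] prove identifiability when nothing is missing, and leave the case of missing data open. They also observe experimentally that BSSMF tolerates an overestimated rank.

*Outline and contribution of the paper.* Section II reviews earlier work. Section III states our main result, Theorem 1: the number of observations that BSSMF needs per column is governed by the sparsity of the true $H$, and depends only logarithmically on $r$. Section IV proves it. Section V treats noise and overestimated ranks. Our results concern exact or near-exact fits; we do not claim that a particular algorithm finds them.

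## II. Motivation and earlier work

*a) Identifiability with complete data.* NMF is identifiable when both factors are sufficiently scattered [3], and [1, Theorem 3] transfers this result to BSSMF. Both theorems assume $r=\operatorname{rank}(X)$, so that all competing factors span the same known subspace. Abdolali and Gillis [4] allow a rank-deficient $W$ in SSMF, with uniqueness among the factorizations that satisfy their facet conditions.

*b) Missing data.* One can first complete $X$ as a low-rank matrix and then apply these theorems, but this needs at least $r$ entries per column. Volume regularization has been studied experimentally for nonnegative completion [5, Section 6.4]. Kubjas and Metsälampi [6] study the existence of completions of small nonnegative rank, and leave their uniqueness open for $r\ge2$.

*c) Sparse factor models.* When $W$ is known and random, a sparse convex combination is determined by few coordinates, because random polytopes are neighborly [7], [8]. When $W$ is unknown, blind compressed sensing [9], [10] and sparse factor completion [11] constrain or penalize the sparsity of the estimate. The algorithm of [12] approximately learns a dictionary from incomplete samples, but it uses some complete samples, $r=O(m)$, and at least $k\sqrt m$ entries per column. With complete data, $\ell_1$ dictionary learning is locally identifiable [13], and an added volume term gives global identifiability for $r>m$ [14].

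*d) Our approach.* In our setting, a competitor $W'$ may span any subspace and $H'$ may be dense. We use the entries of $W$ that reach the bounds to separate an observed column from the convex hull of $W'$. We borrow restricted isometries and dual certificates from compressed sensing [15], and decoupling from the study of random subdictionaries [16]. The main new step is Lemma 3, which yields a certificate against every wrong $W'$, however close to or far from $W$.

## III. Identifiability with missing data

### A. What cannot be expected

**Proposition 1.** *Let $(W,H)$ be feasible of size $r$, and let $X=WH$ be observed on $\Omega$.*

1. *If a column has fewer than $\operatorname{rank}(W)$ observed entries, there are infinitely many completions of rank at most $r$.*
2. *If $r>m$, every completion in $[0,1]^{m\times n}$ has a factorization of size $r$ with $W'\ge0$ and $H'$ column stochastic.*
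3. *If $(W,H)$ is identifiable from $\Omega$, then column $j$ has at least $\|H(:,j)\|_0-1$ observed entries. Moreover, row $a$ has at least as many observed entries as $W(a,:)$ has entries in $(0,1)$.*

*Proof.* For 1, add to that column any vector of the range of $W$ that vanishes on its observed rows. For 2, the simplex $\{x\ge0:\sum_a x_a\le m\}$ has $m+1$ vertices and contains the cube. For 3, with fewer observations, a nonzero perturbation of the positive entries of $H(:,j)$ preserves their sum and the data. The same argument applies to the interior entries of $W(a,:)$. ∎

### B. Main result

Fix $\theta\in(0,1/2]$ and a probability law $\nu$ on $(0,1]$. Let $r\ge2$ and $1\le k\le r$. We draw $W$, $H$ and $\Omega$ independently, as follows.

- The entries of $W$ are independent. Those of row $a$ share a law on $[0,1]$ that gives mass at least $\theta$ to each of $0$ and $1$.
- The columns of $H$ are independent. The support $T$ of a column contains each index independently with probability $k/r$, conditioned on $T\ne\emptyset$. Its nonzero entries are drawn independently from $\nu$ and then divided by their sum.
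- Each entry of row $a$ is observed independently with probability $p_a$.

The model for $W$ includes that of the synthetic experiments in [1], whenever some entries are set to the bounds. We write $L=\log(mnr)$.

**Theorem 1.** *There is a constant $C_*$, depending only on $\theta$ and $\nu$, with the following property. Assume that*

1. *$r\ge C_*k^2L^4$;*
2. *$p_an\ge C_*rL^2$ for every row $a$;*
3. *for some $p$ with $pn\ge C_*krL^4$, at least $C_*kL^3/p$ rows satisfy $p_a\ge p$.*

*Then $(W,H)$ is identifiable from $\Omega$ with probability at least $1-1/(mnr)$.*

In particular, all missing entries are determined. So is $r$, since a smaller exact fit could be padded with arbitrary unused columns.

*a) Uniform sampling.* If all $p_a$ equal $p$, conditions 2 and 3 reduce to
$$pm\ge C_*kL^3,\qquad pn\ge C_*krL^4 .$$
By Proposition 1, the first inequality is necessary up to logarithms.

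*b) Total number of entries.* Suppose that $k\ge2$ and that the row laws give a constant mass to $(0,1)$. Proposition 1 then requires of order $kn+mr$ entries. Uniform sampling attains this up to logarithms when $n\ge mr$ or $k$ is polylogarithmic, and loses at most a further factor $k$ otherwise. This loss disappears if a few items are rated by everyone. For $n\ge C_*krL^4$, observe $\lceil C_*kL^3\rceil$ rows entirely and the others at rate $C_*rL^2/n$. Theorem 1 then applies with $O(knL^3+mrL^2)$ entries in expectation.

**Example 1.** Take $m=r^2$, $n=r^4$, $k=\log^2r$ and $p=(\log^6r)/m$, with $r$ large. Each column has only about $\log^6r$ observed entries, yet BSSMF is identifiable with high probability. Moreover, $X$ itself does not reach the bounds, since a given entry does so with probability at most $4\exp(-\theta k)$. The same conclusions hold for $m=\lceil\sqrt r\rceil$. In that case, by Proposition 1, removing only the upper bound on $W$ makes every completion in $[0,1]^{m\times n}$ possible.

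## IV. Proof of Theorem 1

We first show that a random column is likely enough to refute a fixed wrong $W'$, and then make this uniform over $W'$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\operatorname{off}(\cdot)$ for the off-diagonal part. Subscript sets select columns. Let
$$\gamma=\frac{\theta^2}4,\quad \beta=\frac\theta5,\quad q=\frac k{\beta r},\quad K=\frac{100k}\beta,\quad \eta=\frac{c_1}{\sqrt L},\quad \varepsilon=\frac{c_2}{\sqrt L},\quad \tau=\varepsilon^2 .$$
We choose $c_1$ small, then $c_2$ much smaller, then $C_1$ large, and finally $C_*$. The positive constants $c$ and $C$ depend only on $\theta,\nu$ and may change from line to line.

Besides standard concentration, symmetrization and contraction inequalities [17], [18], we use two facts.

**(F1)** [19, Theorem 5.1.1] Let $Y$ be a sum of independent positive semidefinite $s\times s$ matrices of norm at most $b$. Then $\mathbb E\|Y\|\le2\|\mathbb EY\|+b\log s$, and $Y$ is singular with probability at most $s\exp(-\lambda_{\min}(\mathbb EY)/(8b))$.

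**(F2)** Let $F$ be a linear form in independent variables of law $\nu$, or a polynomial of degree at most two in independent Bernoulli($\beta$) variables. Then $\mathbb P(F\le\mathbb EF)\ge c$.

To see (F2), let $F_0=F-\mathbb EF$. We have $\mathbb EF_0^4\le C(\mathbb EF_0^2)^2$, by expansion in the first case and by hypercontractivity [20, Chapter 10] in the second. Hölder's inequality then gives $c\,\mathbb EF_0^2\le(\mathbb E|F_0|)^2\le4\,\mathbb EF_0^2\;\mathbb P(F_0<0)$.

### A. Test vectors given by the bounds

Let $\mu_a=\mathbb EW_{ai}$, and define
$$\psi_{ai}=\frac{\mathbf 1\{W_{ai}=1\}}{\mathbb P(W_{ai}=1)}-\frac{\mathbf 1\{W_{ai}=0\}}{\mathbb P(W_{ai}=0)} .$$
Then $|\psi_{ai}|\le1/\theta$, $\mathbb E\psi_{ai}=0$, $\mathbb E|\psi_{ai}|=2$ and $\mathbb E[\psi_{ai}W_{ai}]=1$.

Given a set $S$ of $s$ rows and a competitor $W'$ with entries in $[0,1]$, define for $a\in S$
$$U_{ai}=\frac{\psi_{ai}}{\sqrt s},\qquad V_{ai}=\frac{W_{ai}-\mu_a}{\sqrt s},\qquad V'_{al}=\frac{W'_{al}-\mu_a}{\sqrt s}.$$
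Their columns satisfy $\|u_i\|\le1/\theta$ and $\|v_i\|,\|v'_l\|,\|v_i-v'_l\|\le1$. For $h,h'\in\Delta^r$, the vectors $Wh$ and $W'h'$ agree on $S$ if and only if $Vh=V'h'$. Because $W'$ respects the bounds,
$$d_{il}:=u_i^\top(v_i-v'_l)=\sum_{a\in S}|U_{ai}|\,|V_{ai}-V'_{al}|\ge0. \tag{1}$$

**Definition 2.** The set $S$ is *admissible* if $s\ge C_1kL^3$ and the following hold for all $J\subseteq[r]$ with $1\le|J|\le s/L$.

- **(A1)** $\|U_J\|,\|V_J\|\le\Gamma$ and $\|U_J^\top V_J-I\|\le\Gamma\sqrt{|J|L/s}$.
- **(A2)** For $i\ne i'$, at least $\theta^2s$ rows of $S$ satisfy $\{W_{ai},W_{ai'}\}=\{0,1\}$.
- **(A3)** Every $Y\in\mathbb R^{S\times J}$ satisfies $\frac2{\sqrt s}\sum|Y_{ai}|\le\sum|U_{ai}||Y_{ai}|+\Gamma\|Y\|_*$.

Condition (A3) says that a perturbation with small nuclear norm cannot avoid the entries where $W$ reaches its bounds.

**Lemma 1.** *For a suitable $\Gamma=\Gamma(\theta)$, a fixed $S$ with $s\ge C_1kL^3$ is admissible with probability at least $1-\exp(-20L)$.*

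*Proof.* For fixed unit vectors $x,x'$, the quantity $x^\top U_J^\top V_Jx'$ is an average of $s$ independent subexponential variables with mean $x^\top x'$. By Bernstein's inequality, it deviates by more than $\frac\Gamma2\sqrt{|J|L/s}$ with probability at most $2\exp(-c\Gamma|J|L)$. Take a union bound over $1/4$-nets of size $9^{|J|}$ and over the at most $r^{|J|}$ sets of each size. The same argument applies to $\|U_Jx\|^2$ and $\|V_Jx\|^2$, whose means are at most $\theta^{-2}$. This proves (A1).

A row has the property in (A2) with probability at least $2\theta^2$, so Chernoff's bound gives (A2).

For (A3), let $f=\sup_{\|Y\|_*\le1}\sum(2-|\psi_{ai}|)|Y_{ai}|$. By symmetrization and contraction, $\mathbb Ef$ is at most $C$ times the expected spectral norm of an $s\times|J|$ random sign matrix. Hence $\mathbb Ef\le C\sqrt s$. Also, $f$ is a convex 1-Lipschitz function of the independent bounded variables $|\psi_{ai}|$. Talagrand's inequality gives $\mathbb P(f>\Gamma\sqrt s)\le C\exp(-c\Gamma^2s)$ for large $\Gamma$. There are at most $\exp(2s)$ sets $J$. ∎

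Until the end of Section IV-D, fix $W$, an admissible $S$, and $W'$. Put $D=\Gamma^2/\tau^2$. Splitting $U$ into blocks gives $\|U\|^2\le\Gamma^2(1+2rL/s)$. Our choice of constants therefore ensures
$$q\|U\|^2\le\tau^2,\qquad q\Gamma^2K\le\tau^2,\qquad qD^2\le q^2rD^2\le\tfrac1{400}, \tag{2}$$
$$|u_i^\top v_{i'}|\le\tau\ \ (i\ne i'),\qquad \|U_J^\top V_J-I\|\le\varepsilon\ \ (|J|\le K). \tag{3}$$
Moreover, every orthogonal projector $\Pi$ of rank $d\le K$ satisfies
$$\sum_{i:\,\|\Pi u_i\|>\tau}\|\Pi u_i\|^2\le\Gamma^2d. \tag{4}$$
Indeed, any set $J$ of at most $s/L$ such indices has $\tau^2|J|\le\|\Pi U_J\|_F^2\le\Gamma^2d$. Since $KD<\lfloor s/L\rfloor$, there are fewer than $s/L$ such indices in total, and (4) follows.

Call $i$ *heavy* for $l$ if $|u_i^\top v'_l|>\tau$, and *light* otherwise. By (4) with $d=1$, at most $D$ indices are heavy for any $l$. Two distinct indices *conflict* if they are heavy for the same $l$.

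### B. Matching the two factorizations

By (1) and (A2), we have $d_{il}+d_{i'l}\ge4\gamma$ for $i\ne i'$. Each $l$ thus satisfies $d_{il}<2\gamma$ for at most one $i$. We classify each index $i$ and give it a representative $\tilde v_i$.

- It is *absent* if $d_{il}\ge\gamma$ for all $l$. We set $\tilde v_i=(1-\gamma/2)v_i$.
- It is *split* if it is not absent and $d_{il}<2\gamma$ for at least two $l$. We set $\tilde v_i=(1+\gamma/2)v_i$.
- Otherwise it is *matched*: exactly one $l=l(i)$ has $d_{il}<2\gamma$, and that $l$ has $d_{il}<\gamma$. We set $\tilde v_i=v'_{l(i)}$.

Since $W'$ has $r$ columns, there are at least as many absent indices as split ones.

Let $\alpha_i=u_i^\top\tilde v_i$. Using $|u_i^\top v_i-1|\le\varepsilon$ and (1) in each of the three cases, we obtain
$$\tfrac12\le\alpha_i\le2,\qquad u_i^\top v'_l\le\alpha_i-\gamma/3\quad\text{unless $i$ is matched and } l=l(i). \tag{5}$$

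Write $\tilde V=V\kappa+Z$. Here $\kappa$ is diagonal, with entry $1$ for matched indices and $1\pm\gamma/2$ for the others. The column $z_i$ equals $v'_{l(i)}-v_i$ for matched $i$, and is zero otherwise. Let $\mathcal E=\{i:\tilde v_i\ne v_i\}$. This set contains every $i$ for which $v_i$ is not a column of $V'$.

We will draw the support of a data column inside a larger random *pool* $P$, which contains each index independently with probability $q$. The pool is *good* if:

- **(G1)** $|P|\le K$ and $P$ contains no conflicting pair;
- **(G2)** $\|\operatorname{off}(U_P^\top Z_P)x\|\le\varepsilon(\|Z_Px\|+\|x\|)$ for all $x$;
- **(G3)** $\|\operatorname{off}(U_P^\top Z_P)\|_*\le\varepsilon\|Z_P\|_*$;
- **(G4)** $P$ meets $\mathcal E$ and contains at least as many absent indices as split ones.

**Lemma 2.** *The pool is good with probability at least $|\mathcal E|/(32r)$.*

*Proof. Case 1: $q|\mathcal E|\ge1$.* Pair each split index with a distinct absent one, and exchange the memberships in $P$ within each pair. This preserves the law of $P$ and the event that $P$ meets $\mathcal E$. It also turns an excess of split indices into an excess of absent ones. Hence (G4) has probability at least $(1-\exp(-1))/2>0.3$.

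There are at most $rD^2$ conflicting pairs. By Markov's inequality and (2), (G1) fails with probability at most $1/100+1/400$.

Next, assign each element of $P$ to $A$ or $B$ by a fair coin, and let $\mathbb E'$ average over these coins. Padding with zeros, we have
$$\operatorname{off}(U_P^\top Z_P)=4\,\mathbb E'[U_A^\top Z_B]. \tag{6}$$
Given $B$ alone, the other indices belong to $A$ independently, each with probability at most $q$.

Let $\Pi_B$ project onto the range of $Z_B$, and put $\chi=\|\Pi_BU_A\|$. Since $\|z_i\|\le1$, we have $\mathbb E'\|Z_Bx_B\|^2\le\frac14(\|Z_Px\|^2+\|x\|^2)$. By (6) and Cauchy–Schwarz, (G2) holds whenever $\mathbb E'\chi^2\le\varepsilon^2/4$.

Now $\chi^2=\|\sum_{i\in A}\Pi_Bu_iu_i^\top\Pi_B\|$. For $|B|\le K$, apply (F1) to the terms with $\|\Pi_Bu_i\|\le\tau$, and (4) to the others:
$$\mathbb E[\chi^2\mid B]\le2q\|U\|^2+\tau^2L+q\Gamma^2K\le2c_2^2\varepsilon^2 .$$
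Hence the probability that $|P|\le K$ and (G2) fails is at most $8c_2^2$.

For a unit vector $x$ depending only on $B$, (2) gives $\mathbb E[\|U_A^\top x\|\mid B]\le\tau$. The singular value decomposition of $Z_B$ then gives $\mathbb E[\|U_A^\top Z_B\|_*\mid B]\le\tau\|Z_B\|_*$. Since $\|Z_B\|_*\le\|Z_P\|_*$, identity (6) yields, with $0/0=0$,
$$\mathbb E\,\frac{\|\operatorname{off}(U_P^\top Z_P)\|_*}{\|Z_P\|_*}\le4\tau .$$
So (G3) fails with probability at most $4\varepsilon$. Altogether, the pool is good with probability at least $0.2$.

*Case 2: $0<q|\mathcal E|<1$.* For $i\notin\mathcal E$ we have $v'_{l(i)}=v_i$, and by (3) this column creates no conflict. Only $|\mathcal E|$ columns of $V'$ remain, so there are at most $|\mathcal E|D^2$ ordered conflicting pairs. At most half of $\mathcal E$ is split. Thus at least $|\mathcal E|/4$ indices $i\in\mathcal E$ are not split and conflict with at most $4D^2$ others.

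For each such $i$, the event $P\cap\mathcal E=\{i\}$ has probability $q(1-q)^{|\mathcal E|-1}\ge q/4$. Condition on it. Then (G4) holds, and (G1) fails with probability at most $1/50+1/400+4qD^2<0.04$. The only column of $Z_P$ that can be nonzero is $z_i$, so (G2) and (G3) follow from $\|U_{P\setminus\{i\}}^\top z_i\|\le\varepsilon\|z_i\|$. By (2), this fails with probability at most $\varepsilon^2$. Summing over these disjoint events gives at least $q|\mathcal E|/32\ge|\mathcal E|/(32r)$. ∎

### C. A dual basis that detects the error

In this subsection, all matrices are restricted to the columns of a good pool $P$. Let $\alpha=\operatorname{diag}(\alpha_i)$, and let $\delta>0$ be the largest absolute entry of $\tilde V-V$.

**Lemma 3.** *We have $\sigma_{\min}(\tilde V)\ge c$, and there is a matrix $G$ such that*
$$G^\top\tilde V=I,\qquad \|G-U\alpha^{-1}\|\le2\eta,\qquad \operatorname{tr}\big(G^\top(\tilde V-V)\big)\le-c\eta\delta .$$

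*Proof.* Write $U^\top\tilde V=\alpha+O$, where $O=\operatorname{off}(U^\top V)\kappa+\operatorname{off}(U^\top Z)$. By (3), (G2) and $\|V\|\le\Gamma$,
$$\|Ox\|\le C\varepsilon(\|\tilde Vx\|+\|x\|).$$
Combining this with $\Gamma\|\tilde Vx\|\ge\|x\|/2-\|Ox\|$ gives $\|x\|\le C\|\tilde Vx\|$. The pseudoinverse therefore satisfies $\|\tilde V^\dagger\|\le C$ and $\|O\tilde V^\dagger\|\le C\varepsilon$. Set
$$G_0^\top=\alpha^{-1}(U^\top-O\tilde V^\dagger).$$
Then $G_0^\top\tilde V=I$ and $\|G_0-U\alpha^{-1}\|\le C\varepsilon$.

Let $\Pi=I-\tilde V\tilde V^\dagger$, and define
$$\omega=-\operatorname{tr}(U^\top Z)=\sum|U_{ai}||Z_{ai}|,\qquad N=\|\Pi Z\|_*,\qquad \Phi=\|Z\|_* .$$
Here $\omega$ measures the error on the entries at the bounds, and $N$ measures the error outside the range of $\tilde V$. We claim that they control the whole error:
$$\Phi\le C(\omega+N). \tag{7}$$

Let $Y=\tilde V^\dagger Z=G_0^\top(Z-\Pi Z)$. By (1), the diagonal of $U^\top Z$ has nuclear norm $\omega$. Hence (G3) gives
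$$\|Y\|_*\le C(\omega+N+\varepsilon\Phi). \tag{8}$$
We also have $Y=I-\tilde V^\dagger V\kappa$, so $\|Y\|\le C$ and $\|Y\|_F^2\le C\|Y\|_*$. Since $|Z_{ai}|\le1/\sqrt s$, (A3) gives $\|Z\|_F^2\le C(\omega+\Phi)$. From the identity $Z=\Pi Z+V\kappa Y+ZY$, we obtain
$$\Phi\le N+C\|Y\|_*+\|Z\|_F\|Y\|_F\le N+C\|Y\|_*+\tfrac12(\omega+\Phi).$$
Substituting (8) proves (7), because $\varepsilon$ is small.

Let $Q$ be obtained from $\Pi Z$ by replacing its nonzero singular values by one. Then $\|Q\|\le1$, $Q^\top\tilde V=0$ and $\operatorname{tr}(Q^\top Z)=N$. The matrix $G=G_0-\eta Q$ has the first two required properties. By (5), (7) and $c_2\ll c_1$,
$$\operatorname{tr}(G^\top Z)\le-\omega/2+C\varepsilon\Phi-\eta N\le-c\eta\Phi .$$

Each unmatched index contributes exactly $g_i^\top(\tilde v_i-v_i)=1-1/\kappa_{ii}$ to the required trace. An absent index contributes at most $-\gamma/2$. An absent and a split index together contribute $2-2/(1-\gamma^2/4)\le-\gamma^2/2$. By (G4), the unmatched indices contribute at most $-\gamma^2/2$ in total if there are any, and this suffices since $\delta\le1$. If there are none, then $\delta\le\Phi$. ∎

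### D. Refuting many competitors with one column

An ordinary net of competitors would give only approximate recovery, because $\delta$ can be arbitrarily small. We instead group competitors by the ratios between their errors.

Fix a set of rows $R\supseteq S$, and let $\rho=(mnr)^{-4}$. Let $\mathcal F$ consist of the constant $1$ and the functions $W'\mapsto W'_{al}-W_{ai}$, for $a\in R$ and $i,l\in[r]$. Two matrices in $[0,1]^{R\times r}$ have the same *type* if all the functions
$$f-xf',\qquad f,f'\in\mathcal F,\quad x\in\rho\mathbb Z\cap[-1,1], \tag{9}$$
take the same signs in $\{-,0,+\}$ on both.

The entries of two such matrices differ by at most $\rho$. Moreover, for any subfamily of $\mathcal F$, the two vectors of values are either both zero, or agree within $\rho$ after each is divided by its largest absolute entry. Indeed, the values $x=0,\pm1$ determine the signs and a largest entry, and the other values of $x$ locate the ratios.

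**Lemma 4.** *Let $t_S$ be the number of columns of $W(S,:)$ that are not columns of $W'(S,:)$. Let $h$ be a random column of $H$. With probability at least $ct_S/r-\exp(-10L)$, no $W''$ of the same type as $W'$ satisfies $W(S,:)h\in\operatorname{conv}(W''(S,:))$.*

*Proof.* Draw the pool $P$. For $i\in P$, draw independently $\xi_i\sim\text{Bernoulli}(\beta)$ and $\lambda_i\sim\nu$, and put $b_i=\lambda_i\xi_i$. Given $b\ne0$, the vector $b/\sum_ib_i$, padded with zeros, has the law of $h$. The event constructed below implies $b\ne0$, so this conditioning only increases its probability.

Suppose that $P$ is good, and take $G$ from Lemma 3. Define
$$\sigma_i=\frac{\xi_i-\beta}{1-\beta},\qquad y=G\sigma,\qquad F=y^\top(\tilde V_P-V_P)b .$$
The mean of $F$ over $\xi$ is $\beta\sum_i\lambda_i\,g_i^\top(\tilde v_i-v_i)$. Apply (F2) first to $\lambda$ and then to $\xi$. With conditional probability at least $c$,
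$$F\le\beta\,(\mathbb E\lambda_i)\operatorname{tr}\big(G^\top(\tilde V_P-V_P)\big)\le-c\eta\delta . \tag{10}$$

We now bound $y^\top v'_l$. If $l=l(i)$ with $i\in P$, it equals $\sigma_i\le1$. For any other $l$, write
$$y^\top v'_l=\sum_{i\in P\text{ heavy}}\sigma_i\frac{u_i^\top v'_l}{\alpha_i}+\sum_{i\in P\text{ light}}\sigma_i\frac{u_i^\top v'_l}{\alpha_i}+\sigma^\top(G-U_P\alpha^{-1})^\top v'_l .$$

- The first sum has at most one term, by (G1). If $\sigma_i=1$, this term is at most $1-\gamma/6$, by (5). Otherwise it is at most $\frac\beta{1-\beta}\cdot\frac2\theta\le\frac12$.
- Before conditioning on $P$, the second sum has independent centered terms bounded by $2\tau$, with total variance at most $4q\|U\|^2\le4\tau^2$. By Bernstein's inequality, it exceeds $\gamma/30$ with probability at most $\exp(-c/\tau)$.
- Given a good $P$, the last term exceeds $\gamma/30$ with probability at most $\exp(-c/\eta^2)$, by Hoeffding's inequality.

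Both probabilities are below $\exp(-20L)$. By Lemma 2, with probability at least $ct_S/r-\exp(-10L)$, the pool is good, (10) holds, and $y^\top v'_l\le1-\gamma/10$ for all these other $l$.

On this event, let $W''$ have the same type as $W'$. Form $\tilde V''_P$ from $\tilde V_P$ by replacing each $v'_{l(i)}$ with $v''_{l(i)}$. We have $\|\tilde V''_P-\tilde V_P\|\le\rho\sqrt r$, $\sigma_{\min}(\tilde V_P)\ge c$ and $\|y\|\le C\sqrt r$. So there is a vector $y''$ with
$$(\tilde V''_P)^\top y''=\sigma,\qquad \|y''-y\|\le C\rho r .$$
These equalities and the margin $\gamma/10$ give $y''^\top v''_l\le1$ for every $l$.

Next, $\tilde V''_P-V_P$ is a positive multiple of $\tilde V_P-V_P+E$, for some $E$ with entries bounded by $C\rho\delta$. If all of $P$ is matched, this is the ratio property of types. Otherwise $\delta\ge c/\sqrt s$, because $\|v_i\|\ge c$, and we take $E=\tilde V''_P-\tilde V_P$. By (10), $y''^\top(\tilde V''_P-V_P)b$ is thus a positive multiple of a number at most
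$$-c\eta\delta+C\rho r^2\sqrt m\,\delta<0 .$$
Since $\sigma_i=1$ on the support of $h$, we conclude that
$$y''^\top Vh=1-y''^\top(\tilde V''_P-V_P)h_P>1 .$$
Hence $y''$ separates $Vh$ from $\operatorname{conv}(V'')$. ∎

### E. End of the proof

*Step 1: a block of rows.* Choose a set $R$ of $m_0=\lceil2C_1kL^3/p\rceil$ rows with $p_a\ge p$. By discarding observations at random, we obtain independent sets $S_1,\dots,S_n\subseteq R$ of observed rows, each sampled at rate exactly $p$. Condition 3 gives
$$n\ge\frac{C_*}{3C_1}\,m_0rL. \tag{11}$$
Apply Lemma 1, Chernoff's bound for $|S_j|$, and Markov's inequality. With probability at least $1-3\exp(-10L)$, the matrix $W$ is such that $R$ is admissible and $\mathbb P(S_j\text{ is not admissible}\mid W)\le\exp(-10L)$. Fix such a $W$.

*Step 2: recovery of $W(R,:)$.* Let $W'\in[0,1]^{R\times r}$ differ from $W(R,:)$ in $t\ge1$ entries, with its columns ordered so as to minimize $t$. Call $l$ *near* $i$ if $W'(:,l)$ and $W(R,i)$ differ in fewer than $\theta^2m_0/2$ rows. By (A2) for $R$, each $l$ is near at most one $i$.

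Suppose that $n_0$ indices $i$ have no near column. Then at most $n_0$ indices have several. For each remaining $i$, let $t_i$ be the number of rows in which it differs from its unique near column. Minimality gives $t\le\sum_it_i+2m_0n_0$.

Two columns that are not near agree on $S_j$ with probability at most $\exp(-20L)$. By concavity, $S_j$ meets a given set of $t_i$ rows with probability $1-(1-p)^{t_i}\ge t_i/(2m_0)$. Therefore
$$\mathbb E\,t_{S_j}\ge\frac t{2m_0}-r^2\exp(-20L).$$
Inadmissible sets contribute at most $r\exp(-10L)$ to this mean. By Lemma 4, each data column independently refutes the entire type of $W'$ with probability at least $ct/(m_0r)$.

It remains to count types. There are at most $(m_0r)^t$ choices for the $t$ altered positions. There are $n_1\le\exp(CL)$ affine functions in (9), and they realize at most $(2n_1+1)^t$ sign vectors on $\mathbb R^t$. The matrices under consideration thus belong to at most $\exp(CtL)$ types. Choose one such matrix in each type. By (11), the probability that some type is not refuted is at most
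$$\sum_{t\ge1}\exp\Big(CtL-\frac{cnt}{m_0r}\Big)\le\exp(-5L).$$
Outside this event, every exact fit satisfies $W'(R,:)=W(R,:)$ after a permutation.

*Step 3: recovery of $H$.* Except with probability $\exp(-5L)$, all $S_j$ are admissible and all supports have size at most $K'=\lceil20kL\rceil$. We use the usual restricted isometry argument. For a given column, $x=h'-h$ satisfies $Vx=0$, sums to zero, and is nonnegative outside a set $J_0$ of size $K'$. Divide the other indices into blocks $J_1,J_2,\dots$ of size $K'$ (the last may be smaller), in decreasing order of $x_i$. Then
$$\sum_{d\ge2}\|x_{J_d}\|\le\|x_{J_0^c}\|_1/\sqrt{K'}\le\|x_{J_0}\|.$$
On sets of size at most $3K'$, the deviation in (A1) is at most $1/4$. With $J=J_0\cup J_1$, we obtain
$$0=x_J^\top U_J^\top Vx\ge\tfrac34\|x_J\|^2-\tfrac14\|x_J\|^2 .$$
So $x_J=0$, hence $x=0$, and $H'=H$.

*Step 4: the other rows.* It suffices that the columns of $H$ observed in each row $a$ span $\mathbb R^r$. Let $b_j$ be column $j$ before normalization, with support $T_j$. Before conditioning on $b_j\ne0$, its entries are independent with variance at least $ck/r$. Hence $\mathbb E\,b_jb_j^\top\succeq(ck/r)I$. The matrices
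$$\mathbf 1\{(a,j)\in\Omega,\ |T_j|\le K'\}\,b_jb_j^\top$$
are independent and have norm at most $K'$. The truncation changes each mean by at most $p_ar\exp(-10L)$. Their expected sum is therefore at least $cp_an(k/r)I\succeq cC_*kL^2I$, by condition 2. By (F1), the sum is singular with probability at most $\exp(-10L)$.

Adding the failure probabilities over all rows and steps proves Theorem 1. ∎

## V. Robustness to overfitting

With $r'>r$ components, uniqueness is lost, since a column of $W$ can be duplicated. We show that any good fit still refines the true soft clustering. For a map $\pi:[r']\to[r]$, let $H'_\pi$ be the matrix whose $i$th row is the sum of the rows $l$ of $H'$ with $\pi(l)=i$. In this section, $L=\log(mnr')$ and all $p_a$ equal $p$.

**Theorem 2.** *For every $\zeta\in(0,1)$, there are constants $C_*,c_*>0$, depending only on $\theta$ and $\zeta$, with the following property. Assume that*
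$$r\le r'\le\frac{r^2}{C_*k^2L^4},\qquad pm\ge C_*k^2L^3,\qquad pn\ge C_*k^2r'L^4 .$$
*Then, with probability at least $1-1/(mnr')$, every feasible pair $(W',H')$ of size $r'$ with*
$$\sum_{(a,j)\in\Omega}(X-W'H')_{aj}^2\le c_*\frac{pmn}k \tag{12}$$
*admits a map $\pi$ such that $\frac1n\sum_j\|H(:,j)-H'_\pi(:,j)\|_1\le\zeta$.*

The entries of $X$ have variance at least $c/k$, so (12) allows a constant relative error. In particular, suppose that the data carry arbitrary noise of squared norm at most $c_*pmn/(4k)$ on $\Omega$. Then every global minimizer of the least-squares model of [1] satisfies (12).

*Proof.* Let $\varepsilon$ now be a small constant, and set $\tau=\varepsilon/(120L)$ and $c_*=\varepsilon^4/5$. Define heavy, light and conflicting indices using this $\tau$, and take $C_1$ large given $\varepsilon$.

Partition the rows into blocks with sizes between $m_0$ and $2m_0$, where $m_0=\lceil2C_1k^2L^3/p\rceil$. As in Step 1, we may fix $W$ such that every block is admissible and its random subsets are admissible except with probability $\exp(-10L)$.

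Fix a block $R$ and a matrix $W'(R,:)$ on the grid of mesh $(mnr')^{-4}$. Let $\pi(l)$ minimize $d_{il}$ over $i$, with $d_{il}$ computed on $R$. Call a data column with observed set $S\subseteq R$ and support $T$ *regular* if:

1. $S$ is admissible, $\frac12p|R|\le s\le\frac32p|R|$, and $d_{il}<\gamma$ on $S$ implies $\pi(l)=i$;
2. $|T|\le k/\varepsilon$ and $T$ contains no conflicting pair;
3. $\sum_{i\in T\text{ light for }l}|u_i^\top v'_l|\le\varepsilon$ for every $l$.

If $\pi(l)\ne i$, then $d_{il}\ge2\gamma$ on $R$, by (A2). Chernoff's bound thus gives property 1 except with probability $2\exp(-10L)$. Property 2 fails with probability $O(\varepsilon)$, because there are at most $r'\Gamma^4/\tau^4$ conflicting pairs. In property 3, the terms are at most $\tau$ and the mean of their sum is at most $k\|U\|/\sqrt r\le\varepsilon/2$. So it fails with probability at most $r'\exp(-\varepsilon/(6\tau))$. Conditioning on $T\ne\emptyset$ at most doubles these probabilities.

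There are at most $\exp(Cm_0r'L)$ choices of a block and a grid matrix. By Hoeffding's inequality and the assumption on $pn$, except with probability $\exp(-5L)$, each choice has at most $C\varepsilon n$ irregular columns.

Now let $(W',H')$ satisfy (12). Some block has squared error at most $c_*p|R|n/k$. After rounding $W'$ to the grid, the sum of $\|Vh-V'h'\|^2$ over its regular columns is at most $5c_*n/k$. Hence all but $C\varepsilon n$ columns are regular and satisfy $\|Vh-V'h'\|^2\le\varepsilon^3/k$.

For such a column, (A1) gives
$$\|U_T^\top(Vh-V'h')\|_1\le\Gamma\varepsilon,\qquad \|U_T^\top Vh-h_T\|_1\le\Gamma|T|\sqrt{L/s}\le\varepsilon .$$
Let $N_i$ be the set of $l$ for which $i$ is heavy. These sets are disjoint for $i\in T$. By property 3, (1) and $|u_i^\top v_i-1|\le\varepsilon$,
$$\sum_{i\in T}\Big|h_i-\sum_{l\in N_i}h'_l(1-d_{il})\Big|\le C\varepsilon . \tag{13}$$
Removing the absolute values gives
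$$\Big(1-\sum_{i\in T}\sum_{l\in N_i}h'_l\Big)+\sum_{i\in T}\sum_{l\in N_i}h'_ld_{il}\le C\varepsilon ,$$
and both terms are nonnegative. Thus all but $C\varepsilon$ of the mass of $h'$ lies on indices $l\in N_i$ with $i\in T$ and $d_{il}<\gamma$. These indices have $\pi(l)=i$. With (13), this yields $\|h-h'_\pi\|_1\le C\varepsilon$. Each remaining column contributes at most $2$, and we conclude by taking $\varepsilon$ small. ∎

## VI. Conclusion

In this paper, we proved that BSSMF with sparse random mixtures is identifiable from missing data. The box and simplex constraints suffice to reduce the number of observations per column from $r$ to $k$, up to logarithms, although the model never asks for a sparse solution. They also preserve the soft clustering under noise and rank overestimation.

Questions left open include:

- removing the factor $k$ from the number of observations per row under uniform sampling;
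- extending Theorem 1 to $k$ beyond $\sqrt r$, and reducing its constants and logarithmic factors;
- proving that the algorithm of [1], suitably initialized, finds the unique solution.
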